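# Optimal Oversampling Ratios of Node-Based and Message-Based Verification Algorithms in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how few measurements the verification-based recovery algorithm SBB (also called LM2) needs when its sensing graph can be designed freely. Each signal element is nonzero with probability $\alpha$, and the oversampling ratio is the number of measurements per nonzero element. We first optimize over all locally tree-like ensembles, which include the irregular, protograph and spatially coupled ones. For the message-based version of the algorithm, the optimal ratio is exactly $2/(1+\alpha)$. For the node-based version, it is strictly smaller for every $\alpha\in(0,1)$, and it equals

$$2-\exp\left(-(1+o(1))\sqrt{2\ln(1/\alpha)}\right)\qquad\text{as }\alpha\to0 .$$

The known advantage of node-based processing on particular graphs therefore survives every choice of design. We also give lower bounds for arbitrary graphs with any number of iterations. They are tight to leading order as $\alpha\to0$ and as $\alpha\to1$, and they show that the algorithm never attains the information-theoretic ratio of one.

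## I. Introduction

Verification-based (VB) algorithms recover a sparse signal from noiseless measurements by three local rules on a sparse bipartite graph. They were introduced for channel coding by Luby and Mitzenmacher [1], and arose independently in compressed sensing [2]. The algorithm that uses all three rules is called SBB in [3] and LM2 in [4].

There are two ways to run it. In the *message-based* (MB) version, the verification status belongs to a message and is computed extrinsically. In the *node-based* (NB) version, it belongs to a node. The two have different success thresholds on the same graph [4].

Eftekhari, Heidarzadeh, Banihashemi and Lambadaris [3] developed density evolution for NB algorithms on biregular graphs. They observed that the lowest oversampling ratio of SBB in their table of thresholds is about $1.67$, whereas a ratio of one is possible in principle [5]. Better graphs reduce this gap [6], [7].

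This leaves open how much of the gap is due to the graph and how much to the rules. It is also unclear whether the NB version is intrinsically stronger, or whether a well-designed graph lets the MB version catch up. The goal of this work is to answer both questions.

The mechanism is as follows. A nonzero element normally uses up two measurements, which confirm each other. It uses only one if it is the last unverified element of some measurement. Under MB processing, a zero element remains unverified for as long as a nonzero element in its place would remain unnoticed. The fraction of measurements that can earn this discount is then at most $\alpha$.

Under NB processing, a measurement can confirm one element and then clear all its zero neighbors. Zeros can thus be removed much faster than nonzero elements are noticed, and we determine how much this is worth in the sparse limit.

The rest of the paper is organized as follows. Section II gives the model and reviews earlier work. Section III states the results. Sections IV and V contain the lower bounds and the constructions, respectively. Section VI compares the limits with published thresholds. Appendix A gives the details of the NB construction, and Appendix B treats graphs with cycles.

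## II. Background

### A. Ensembles of Sensing Graphs and Inputs

A sensing graph has $n$ variable nodes and $m$ check nodes. The value of a check node is a weighted sum of its neighbors. Each variable is nonzero independently with probability $\alpha\in(0,1)$. The nonzero values and the edge weights are independent and continuously distributed. We write

$$k=\alpha n,\qquad L=\ln(1/\alpha),$$

and use natural logarithms throughout.

An *ensemble* is a sequence of random sensing graphs, independent of the signal, with $n\to\infty$ and $m/n$ convergent. It is *locally tree-like* if, for every fixed depth, the expected fraction of variables whose neighborhood of that depth contains a cycle tends to zero. This is the setting of density evolution [8]. No condition is imposed on the degrees.

### B. VB Algorithms and Verification Rules

Verified variables are subtracted from their checks. We call a check a *hint* for $v$ if $v$ is its only unverified nonzero neighbor. Almost surely there is no false verification, and the rules of [3] take the following combinatorial form.

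- **Zero check node (ZCN).** A check with no unverified nonzero neighbor verifies all its neighbors.
- **Degree one check node (D1CN).** A check with exactly one unverified neighbor verifies it.
- **Equal check nodes (ECN).** A nonzero variable with two hints is verified.

This ECN is the rule in the message-passing description of SBB in [3]. When no two checks share two variables, it agrees with the other forms of ECN given there.

One iteration of the NB algorithm applies all rules in parallel. In the MB algorithm, the message from $v$ to $c$ becomes verified when the rules verify $v$ using only checks other than $c$. Here each check regards a neighbor as verified if the message from that neighbor is verified. The decision at $v$ uses all its checks.

An algorithm *succeeds* on an ensemble if the expected fraction of unverified variables after $\ell$ iterations tends to zero as $n\to\infty$ and then $\ell\to\infty$.

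### C. Previous Work on VB Algorithms

Thresholds have been computed for regular graphs [3], [4], for numerically optimized irregular graphs [4], [6], and for spatially coupled graphs [7]. Zhang and Pfister [9] showed that regular graphs achieve the oversampling ratio $3$ as $\alpha\to0$.

Double verification was also studied for Raptor codes [10], where overheads of about two arise, and we claim no novelty for $2$ as an achievable ratio. Stronger decoders that pass unbounded lists reach capacity [4], [11]. We are not aware of an earlier determination of the best ratio allowed by the three rules, for either version.

Our basic construction is a one-sided form of spatial coupling [12], and its analysis is a potential-function argument in the spirit of [13]. The cost identity of Appendix A is analogous to the Maxwell construction [14].

## III. Optimal Oversampling Ratios

Let $r_{\rm MB}(\alpha)$ and $r_{\rm NB}(\alpha)$ be the infima of $\lim m/k$ over locally tree-like ensembles on which the respective algorithm succeeds.

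**Theorem 1.** *For every $\alpha\in(0,1)$,*

$$r_{\rm MB}(\alpha)=\frac{2}{1+\alpha}.$$

In coding terms, the supremum of the design rates that LM2-MB can decode on the large-alphabet symmetric channel with error probability $p$ is $(1-p)/(1+p)$.

**Theorem 2.** *For every $\alpha\in(0,1)$, we have $r_{\rm NB}(\alpha)<r_{\rm MB}(\alpha)$. As $\alpha\to0$,*

$$r_{\rm NB}(\alpha)=2-\exp\left(-(1+o(1))\sqrt{2L}\right).$$

The MB algorithm saves about $2\alpha$ measurements per nonzero element. The NB saving is asymptotically larger than every positive power of $\alpha$.

Define $r_{\rm all}(\alpha)$ in the same way for the NB algorithm, but allow arbitrary graphs and run the algorithm until it stalls. Clearly $r_{\rm all}\le r_{\rm NB}$.

**Theorem 3.** *For every $\alpha\in(0,1)$,*

$$r_{\rm all}(\alpha)\ge\max\left\{2-\frac{11}{L},\ 1+\frac{1-\alpha}{24-22\alpha}\right\}.$$

Hence all three ratios tend to $2$ as $\alpha\to0$, and all three equal $1+(1-\alpha)/2+O((1-\alpha)^2)$ as $\alpha\to1$. Theorem 3 is proved in Appendix B.

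We do not determine $r_{\rm NB}$ at a fixed $\alpha$, nor whether the second-order term of Theorem 2 persists on graphs with short cycles.

## IV. Asymptotic Analysis Framework

### A. Notation and Setup

Fix a graph and a number $\ell$ of iterations. Sums over variables $v$ include only those whose neighborhood of depth $2\ell+4$ is a tree. On average, this omits $o(n)$ variables. Times larger than $\ell$ are replaced by $\infty$, and $t$ ranges over $0,\dots,\ell-1$.

For an edge $(v,c)$, define $t_{vc}$ as follows.

- For MB, it is the iteration at which the message from $v$ to $c$ becomes verified.
- For NB, it is the iteration at which $v$ is verified in the graph with $c$ deleted.

The times $t_{wc}$ of the neighbors $w$ of $c$ are independent. With $\max\emptyset=0$, put

$$s_{cv}=\max\{t_{wc}:w\ne v,\ w\text{ nonzero}\},\qquad d_{cv}=\max\{t_{wc}:w\ne v\}.$$

For fixed $v$, the pairs $(s_{cv},d_{cv})$ are independent of each other and of the value of $v$.

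In both algorithms, a nonzero $v$ is verified at iteration

$$1+\min\{\text{second smallest }s_{cv},\ \text{smallest }d_{cv}\},\tag{1}$$

and $t_{vc}$ is given by (1) with $c$ omitted. For MB this is the definition. For NB it holds because, while a nonzero $v$ is unverified, its checks cannot help any other variable. Their branches therefore evolve as if these checks had been deleted.

Let $p_{cv}(t)=\Pr[s_{cv}\le t]$. For a triple $(v,c,t)$, define

$$a=\prod_{c'\ne c}\bigl(1-p_{c'v}(t)\bigr),\qquad \omega=\alpha\,\Pr[d_{cv}=t]\,a ,$$

where $c'$ ranges over the checks of $v$. The *weight* $\omega$ is the probability that $v$ is nonzero and is verified by $c$ at iteration $t+1$ with no other hint. Let $D$ be the total weight of all triples.

We say that $c$ is *charged to* $v$ if $v$ is nonzero and $s_{cv}<\min(t_{vc},\ell)$. Each check is charged to at most one variable. A nonzero variable verified at iteration $t+1$ is charged all its checks with $s_{cv}\le t$. By (1), there are at least two of these, except in the events counted by $D$. A successful ensemble therefore satisfies

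$$2k\le m+\mathbf E D+o(n).\tag{2}$$

For a fixed check $c$, the events $\{t_{vc}>d_{cv}\}$ are disjoint as $v$ varies. Summing over $c$ gives

$$\sum_{(v,c,t)}\Pr[d_{cv}=t]\,\Pr[t_{vc}>t]\le m.\tag{3}$$

### B. Lower Bound for the MB Algorithm

In MB, a zero variable has $t_{vc}=1+\min_{c'\ne c}s_{c'v}$. By (1), the time of a nonzero variable is at least as large. Thus $\Pr[t_{vc}>t]\ge a$, and (3) gives $D\le\alpha m$. Substituting in (2) proves $r_{\rm MB}\ge2/(1+\alpha)$.

### C. Lower Bound for the NB Algorithm

Assume that $\alpha$ is small. Let $q_{cv}(t)$ be the probability that at most one nonzero neighbor $w\ne v$ of $c$ has $t_{wc}>t$. A check with two unverified nonzero neighbors takes part in no rule. Hence

$$\Pr[t_{vc}>t]\ge(1-\alpha)\,b,\qquad b=\prod_{c'\ne c}\bigl(1-q_{c'v}(t)\bigr).\tag{4}$$

The next lemma compares the factors of $a$ and $b$.

**Lemma 1.** *Let $\xi$ be a sum of independent Bernoulli variables with means at most $\alpha\le1/100$. Put $p=\Pr[\xi=0]$ and $q=\Pr[\xi\le1]$. Then $q\le p+p\ln(1/p)/(1-\alpha)$. If $1-p\ge2\alpha$, then also*

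$$\ln\frac{1-p}{1-q}\le\frac{p\ln(1/p)}{1-\alpha}+O\left(\ln\frac1{1-p}\right).$$

*Proof.* Let $\pi_i$ be the means. The first claim follows from $q-p=p\sum\pi_i/(1-\pi_i)$ and $\pi_i\le-\ln(1-\pi_i)$.

If $p\le1/2$, then $y=(q-p)/(1-p)\le0.71$. The left side of the second claim is

$$-\ln(1-y)=y+O(y^2)\le \frac{p\ln(1/p)}{1-\alpha}+O(p).$$

If $p>1/2$, use $\sum\pi_i\ge1-p\ge2\alpha$ to get

$$1-q\ge p\sum_{i<j}\pi_i\pi_j\ge(1-p)^2/8 .$$

The left side is then at most $4\ln(1/(1-p))$. ∎

For an integer $j\ge1$, call the hint of $c$ to $v$ *$j$-early* if $p_{cv}(s_{cv})\le e^{-j}$. Let $N_j(v)$ be the expected number of checks charged to $v$ whose hints are $j$-early. We claim that

$$\sum_vN_j(v)\le m(1+2j)e^{-j}.\tag{5}$$

To see this, fix $c$, and let $t^*$ be the last time at which $p_{cv}(t^*)\le e^{-j}$ for some $v$. If $c$ is charged with a $j$-early hint, then at most one of its nonzero neighbors has $t_{wc}>t^*$. The probability that none does is at most $e^{-j}$. Lemma 1 now gives (5), since $p(1+2\ln(1/p))$ is increasing on $(0,1/e]$.

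For a triple $(v,c,t)$, put

$$G_j=\sum_{c'\ne c}\Pr[s_{c'v}\le t\text{ and the hint of }c'\text{ is }j\text{-early}].$$

**Lemma 2.** *Let $T\ge4$ and $\gamma_j=\ln(1+j^3e^{T-j})$. The triples that satisfy at least one of the following conditions have total weight $O(Te^{-T})(m+k)$:*

1. $\Pr[t_{vc}>t]\ge\alpha e^Ta$;
2. $a\le e^{-2T}$;
3. $G_j\ge\gamma_j/(1-2/T)$ *for some* $j\ge1$.

*Proof.* By (3), the triples in case 1 weigh at most $me^{-T}$.

For the other cases, fix $v$. Color each of its checks blue with probability $1/T$ and red otherwise. For a given triple, and a given $j$ in case 3, the following holds with probability at least $1/(2T)$ by Markov's inequality: $c$ is blue, and the blue checks contribute at most a fraction $2/T$ of $\ln(1/a)$ in case 2, or of $G_j$ in case 3. It suffices to bound the weight of these triples for each coloring, and then multiply by $2T$.

Let $\theta$ be the smallest $s_{c'v}$ among the red checks. For blue $c$, let $\mathcal B_{c,t}$ be the event that $d_{cv}=t$ and all other blue checks have $s_{c'v}>t$. These events are disjoint and are independent of the red checks. Moreover,

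$$\omega=\alpha\Pr[\mathcal B_{c,t}]\Pr[\theta>t].$$

In case 2, we have $\Pr[\theta>t]\le e^{-(2T-4)}\le e^{-T}$. The weight at $v$ is thus at most $\alpha e^{-T}$.

In case 3, let $G(s)$ be the expected number of red $j$-early hints with time at most $s$, and set $G(-1)=0$. Then $G(t)\ge\gamma_j$. Independence of the red checks gives, for $s\le t$,

$$\Pr[\theta\ge s]\ge\Pr[\theta>t]\,e^{G(t)-G(s-1)}.$$

The expected number of red $j$-early hints with $s_{c'v}=\theta\le t$ is therefore at least

$$\sum_{s\le t}\bigl(G(s)-G(s-1)\bigr)\Pr[\theta\ge s]\ \ge\ \Pr[\theta>t]\,\bigl(e^{G(t)}-1\bigr).$$

If $v$ is nonzero and $\mathcal B_{c,t}$ occurs, then (1) shows that all these hints are charged to $v$. So the weight at $v$ is at most $N_j(v)/(e^{\gamma_j}-1)$.

By (5), the sum over $v$ is at most $me^{-T}(1+2j)/j^3$. This is summable in $j$. ∎

Now consider a triple of positive weight that satisfies none of the three conditions. The failure of condition 1 and (4) give

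$$\ln(a/b)>L-T-\ln2 .\tag{6}$$

Suppose that $e^{-2T}\ge2\alpha$. The failure of condition 2 allows us to apply Lemma 1 to each check $c'\ne c$. It also gives $\sum_{c'}p_{c'v}(t)\le\ln(1/a)<2T$.

We have $\ln(1/p)\le1+\#\{j\ge1:p\le e^{-j}\}$. Also, if $p_{c'v}(t)\le e^{-j}$, every hint of $c'$ up to time $t$ is $j$-early. Consequently,

$$\ln(a/b)\le\frac1{1-\alpha}\sum_{j\ge1}G_j+O(T)\le\frac{T^2}{2}+O(T\ln T).\tag{7}$$

The last step uses the failure of condition 3 and $\sum_j\gamma_j\le T^2/2+O(T\ln T)$.

Take $T=\sqrt{2L}-C\ln L$, with $C$ a large constant. Then (6) and (7) are incompatible, so Lemma 2 covers all triples of positive weight. By (2),

$$r_{\rm NB}(\alpha)\ge2-L^{O(1)}e^{-\sqrt{2L}}.\tag{8}$$

This is the lower bound in Theorem 2.

## V. Design of the Sensing Graphs

Our ensembles have finitely many node types and bounded expected degrees. They converge locally to multi-type branching trees. The rules are local and monotone, so it suffices to show that every variable of the limiting tree is almost surely verified in finite time. On this tree, events determined by disjoint branches are independent.

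### A. Triangular Graphs

Consider a population of $N$ variables, each *active* independently with probability $\pi$. We need two cases.

- For $j=1$, active means unverified. The new checks have no neighbors outside the population, and we set $p=1$.
- For $j=2$, active means nonzero. The new checks may have outside neighbors. A check is *usable* if none of these is nonzero and unverified, and this happens independently with probability $p$.

**Lemma 3.** *For every $\zeta>0$, the whole population can be verified using $(j+\zeta)\pi N/p$ such checks and at most $\zeta N$ clean-up checks with no outside neighbors.*

*Proof.* Put $r=j+\zeta$ and choose $\delta>0$ with $re^{-\delta}>j$. Split the variables into $B$ equal blocks and the checks into $B$ equal layers. A check of layer $i$ contains each variable of blocks $1,\dots,i$ independently with probability $\delta B/(\pi N)$.

Propagate extrinsically, using D1CN for $j=1$ and ECN for $j=2$. Let $x_i$ be the probability that an active variable of block $i$ is never verified. Write $\psi_j(h)=\Pr[\mathrm{Poisson}(h)<j]$. Then

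$$x_i=\psi_j(h_i),\qquad h_i=r\delta\sum_{l\ge i}e^{-\mu_l},\qquad\mu_i=\delta\sum_{l\le i}x_l .$$

The function $\psi_j$ is decreasing and has integral $j$. With $h_{B+1}=\mu_0=0$, we get

$$j\ge\sum_i\psi_j(h_i)(h_i-h_{i+1})=r\sum_i(\mu_i-\mu_{i-1})e^{-\mu_i}\ge re^{-\delta}\bigl(1-e^{-\mu_B}\bigr).$$

Thus $\mu_B$ is bounded independently of $B$, and the average $\bar x=\mu_B/(B\delta)$ of the $x_i$ tends to zero as $B\to\infty$. For $j=2$, a zero variable escapes ZCN with probability $e^{-h_i}\le x_i$. In both cases, at most a fraction $\bar x$ of the population remains.

For the clean-up, add $3\bar xN$ checks and join every variable to three of them at random. Density evolution for D1CN is dominated by $x\mapsto(1-e^{-x})^2$, whose iterates tend to zero. ∎

### B. The MB Construction

Apply Lemma 3 with $j=2$, $\pi=\alpha$ and $p=1-\alpha$. Give each check, other than the clean-up checks, one private variable of degree one, called its *pivot*. A check is usable exactly when its pivot is zero.

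The proof of Lemma 3 is extrinsic, so it applies to MB. A variable has a Poisson number of pivoted checks. Its message to one of them therefore has the same law as the decision at a typical variable of its block, and is eventually verified. D1CN then verifies all pivots.

As $\zeta\to0$, we have $m/N\to2\alpha/(1-\alpha)$ and $n/N\to(1+\alpha)/(1-\alpha)$. Hence $m/k\to2/(1+\alpha)$, which completes the proof of Theorem 1.

### C. The NB Construction

The construction uses two populations, $U$ and $Y$. We first bring $U$ to a state in which most of its unverified nonzero variables have one hint. We then add *heavy* checks, which contain variables of $Y$ and, on average, $\mu$ unverified nonzero variables of $U$.

Such a check gives a hint to a nonzero variable of $Y$ with probability about $e^{-\mu}$. It verifies a zero variable of $Y$ with probability about $\mu e^{-\mu}$. Indeed, if its only unverified nonzero neighbor already has a hint, then ECN applies and is followed by ZCN. This step is unavailable in MB.

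When the nonzero variables of $Y$ have received $t$ hints on average, only about a fraction $e^{-t}$ of them remain. We can then afford $\mu\approx t$. By time $T$, the zeros have been thinned by a factor of about $e^{-T^2/2}$.

For $T\approx\sqrt{2L}$, almost all that remains of $Y$ is nonzero, and D1CN finishes it with one check per variable. The saving is about $e^{-T}$, so the rest of the construction must waste far less than this. Appendix A achieves that and proves the following.

**Proposition 1.** *There are absolute constants $C$ and $\eta_0>0$ with the following property. For all $\alpha\in(0,1)$, $T>0$, $\sigma\ge0$ and $0<\eta\le\eta_0$, there is a locally tree-like ensemble on which NB succeeds and, in suitable units,*

$$2k-(1+\alpha)m\ \ge\ \bigl(1-\alpha(1+T)-C\eta\bigr)e^{-T}-\frac2\alpha\,e^{-(1-C\eta)(T^2/2+\sigma T)}.\tag{9}$$

*If $\sigma=0$ and $\alpha\le1/2$, then $k\le C_\eta(1+T+L)^C$ in the same units, where $C_\eta$ depends only on $\eta$.*

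*Proof of Theorem 2.* Given $\alpha$, choose $T$ with $\alpha(1+T)<1$, then $\eta$ small, and then $\sigma$ large. The right side of (9) is positive, so $r_{\rm NB}<2/(1+\alpha)$.

For $\alpha\to0$, fix a small $\eta$ and take $\sigma=0$. Define $T$ by

$$(1-C\eta)T^2/2=L+T+3 .$$

Then $T=(1+O(\eta)+o(1))\sqrt{2L}$, and the right side of (9) is at least $e^{-T}/2$. Hence

$$2-r_{\rm NB}\ge e^{-T}/\bigl(C_\eta L^{O(1)}\bigr).$$

Letting $\eta\to0$ and combining with (8) completes the proof. ∎

## VI. Comparison with Known Thresholds

By Theorem 1, the supremum of the MB thresholds at compression ratio $r_c=m/n$ is $r_c/(2-r_c)$. Table I compares this value with published thresholds. The comparison concerns limits of performance only, since our graphs have much larger degrees and need many iterations.

**Table I. Success thresholds of SBB**

| $r_c$ | Regular, NB [3], [6] | Irregular, NB [6] | Coupled, MB [7] | MB optimum |
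|---|---|---|---|---|
| $1/2$ | 0.2574 | 0.3017 | 0.287 | $1/3$ |
| $3/4$ | 0.4488 | – | – | $3/5$ |
| $4/5$ | 0.4225 | 0.5795 | – | $2/3$ |

## References

[1] M. Luby and M. Mitzenmacher, "Verification-based decoding for packet-based low-density parity-check codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[2] S. Sarvotham, D. Baron, and R. Baraniuk, "Sudocodes: Fast measurement and reconstruction of sparse signals," *Proc. ISIT*, 2006.

[3] Y. Eftekhari, A. Heidarzadeh, A. H. Banihashemi, and I. Lambadaris, "Density evolution analysis of node-based verification-based algorithms in compressed sensing," arXiv:1104.0224.

[4] F. Zhang and H. D. Pfister, "Analysis of verification-based decoding on the $q$-ary symmetric channel for large $q$," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] Y. Wu and S. Verdú, "Fundamental limits of almost lossless analog compression," *Proc. ISIT*, 2009.

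[6] Y. Eftekhari, A. H. Banihashemi, and I. Lambadaris, "Analysis and design of irregular graphs for node-based verification-based recovery algorithms in compressed sensing," arXiv:1204.5136.

[7] S. Kudekar and H. D. Pfister, "The effect of spatial coupling on compressive sensing," arXiv:1010.6020.

[8] T. Richardson and R. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[9] F. Zhang and H. D. Pfister, "Verification decoding of high-rate LDPC codes with applications in compressed sensing," arXiv:0903.2232.

[10] R. Karp, M. Luby, and A. Shokrollahi, "Verification decoding of Raptor codes," *Proc. ISIT*, 2005.

[11] A. Shokrollahi and W. Wang, "Low-density parity-check codes with rates very close to the capacity of the $q$-ary symmetric channel for large $q$," *Proc. ISIT*, 2004.

[12] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

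[13] A. Yedla, Y.-Y. Jian, P. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

## Appendix A: Detailed Description of the NB Construction

We prove Proposition 1. Implied constants are absolute. Write $\psi(h)=(1+h)e^{-h}$, and set

$$K=\frac1\eta,\quad R=1+T+\sigma,\quad\varepsilon=\frac{\eta^2}{R^3},\quad\nu=\frac{(1-\eta)e^\sigma}{\varepsilon},\quad\Lambda=\frac R{\psi(K)},\quad\kappa=\frac{9\nu\Lambda^2}{\varepsilon}.$$

All counts are in units of a parameter that tends to infinity. The populations $U$ and $Y$ have $k_U=\kappa$ and $k_Y=1$ expected nonzero variables.

A check of *intensities* $(\lambda_U,\lambda_Y)$ includes variables independently, with $\lambda_U$ and $\lambda_Y$ expected nonzero neighbors in the two populations. Suppose that fractions $x_U$ and $x_Y$ of the nonzero variables are unverified. The *load* of the check is then $\mu=\lambda_Ux_U+\lambda_Yx_Y$. A nonzero variable of population $\tau$ has a Poisson number of hints, with mean

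$$H_\tau=\frac1{k_\tau}\sum_{\text{attached checks}}\lambda_\tau e^{-\mu}.$$

We first describe a continuous schedule for attaching checks, and then realize it by a fixed graph.

### A. The Schedule

We prescribe $x_U=\psi(u)$ and $x_Y$ in four phases.

| Phase | $u$ | $x_Y$ |
|---|---|---|
| 0 | rises from $0$ to $K$ | $1$ |
| 1: $0\le t\le T$ | $K+\varepsilon t$ | $\psi(t)$ |
| 2: $T\le t\le T+1$ | $K+\varepsilon t$ | $(T+1-t)\psi(T)$ |
| 3 | rises to $u_{\rm end}$ | $0$ |

Heavy checks are attached at rate $\nu$ during Phase 1. Those attached at time $s$ have intensities

$$\lambda_U(s)=\frac{s+\sigma}{\psi(K)},\qquad\lambda_Y(s)=\varepsilon e^s .$$

Let $\mu_s(t)$ be their load at time $t$. Let $A_U$ and $A_Y$ be the contributions of all attached heavy checks to $H_U$ and $H_Y$. Using $|\psi'|\le\psi$, we have throughout Phases 1 and 2

$$\mu_s(t)=s+\sigma+O(\varepsilon R^2),\qquad|\partial_t\mu_s(t)|\le2\varepsilon R.\tag{10}$$

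Since $\nu\lambda_Y(s)=(1-\eta)e^{s+\sigma}$, it follows that

$$A_Y'(t)=(1-\eta)\mathbf 1_{t<T}+O(\eta^2/R).\tag{11}$$

In Phases 1 and 2, we have $dA_U/du\le3\nu\Lambda/(\kappa\varepsilon)$. In Phase 3, we have $dA_U/du\le\nu T\Lambda^2/\kappa$. Both bounds are at most $1/3$.

*Light* checks have intensities $(1,0)$ or $(0,1)$. Their cumulative numbers are, respectively,

$$M_U=\kappa e^{x_U}(u-A_U),\qquad M_Y=e^{x_Y}(t-A_Y).$$

The second formula applies in Phase 1, after which $M_Y$ is held constant. These choices make $H_U=u$ in all phases and $H_Y=t$ in Phase 1.

Both counts are nondecreasing. Indeed, $h^2e^{-h}<0.55$ for all $h\ge0$, so

$$\frac{dM_U}{du}\ge\kappa e^{x_U}\left(1-\tfrac13-0.55\right)>0,\qquad M_Y'\ge e^{x_Y}\bigl(0.45\eta-O(\eta^2)\bigr)>0 .$$

In Phase 2, (11) gives

$$H_Y\le T+O(\eta^2/R)+O\bigl(\eta T\psi(T)\bigr).\tag{12}$$

### B. The Cost of the Schedule

Let $W$ be the total number of scheduled checks. Define the *cost* $Q$ as the sum of $1-e^{-\mu}$ over these checks, with each load evaluated at the time of attachment. Let $\mathcal N$ be the same sum over the attached checks, evaluated at their current loads. Differentiation gives

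$$d\mathcal N=dQ+\sum_\tau k_\tau H_\tau\,dx_\tau,$$

and hence

$$Q=\mathcal N_{\rm end}+\sum_\tau k_\tau\int H_\tau\,|dx_\tau| .$$

The term for $U$ is at most $\kappa\int_0^\infty u^2e^{-u}\,du=2\kappa$. By (12), the term for $Y$ is at most

$$\int_0^Tt^2e^{-t}\,dt+T\psi(T)+O(\eta)e^{-T}=2-(T+2)e^{-T}+O(\eta)e^{-T}.$$

Choose $u_{\rm end}=O(L+T+K+\ln\kappa)$ large enough that $\mathcal N_{\rm end}$ and $3\kappa\psi(u_{\rm end})/\alpha$ are both at most $\eta e^{-T}$. Then

$$Q\le2(\kappa+1)-(T+2)e^{-T}+O(\eta)e^{-T},\qquad W=O(\kappa u_{\rm end}).\tag{13}$$

### C. Finishing the Two Populations

Consider a zero variable of $Y$ at the end of Phase 1. Suppose that one of its heavy checks has a single unverified nonzero neighbor, which lies in $U$ and has a hint from another check. Then ECN followed by ZCN verifies the zero variable.

The number of such checks is Poisson. With $u=K+\varepsilon T$, its mean is, by (10),

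$$z=\int_0^T\nu\lambda_Y(s)\,e^{-\mu_s(T)}\,\lambda_U(s)\,ue^{-u}\,ds\ \ge\ (1-O(\eta))\left(\frac{T^2}2+\sigma T\right).$$

At most $\psi(T)+e^{-z}/\alpha$ variables of $Y$ therefore remain. We verify all of them by Lemma 3 with $j=1$. From then on, the true value of $x_Y$ is zero, which is at most the prescribed value.

After Phase 3, at most a fraction $\psi(u_{\rm end})$ of $U$ remains. We finish it with the clean-up checks from the proof of Lemma 3. The number of checks used in these two steps is

$$m_0\le(1+T)e^{-T}+e^{-z}/\alpha+O(\eta)e^{-T}.\tag{14}$$

### D. Realizing the Schedule

Divide the schedule into finitely many small steps, and treat the intensities as constant within a step. Evaluating hints at the loads of the preceding step lowers each $H_\tau$ by $O(\text{mesh})$, where the constant may depend on all the fixed parameters. This deficit does not accumulate. It is covered by $O(\text{mesh})$ extra light checks, present from the start.

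Induction on the steps now shows that extrinsic use of ECN attains the prescribed states, provided that the checks of each step become available. The probability bounds of Subsection C remain valid, because additional hints can only help.

We make the checks available as follows. Consider a batch of $M$ checks of one kind in one step, with load $\mu$ at the preceding step.

1. Enlarge the batch to $M/(1-\alpha)$ checks and give each a pivot. The checks with a zero pivot number $M$. They play the scheduled role, since ECN and ZCN are unaffected by unverified zeros.
2. Join the batch, as in Lemma 3 with $j=2$, to a fresh *carrier* population. The carrier has $Me^{-\mu}/(2+\zeta)$ expected nonzero variables.

Each check of the batch is usable by the carrier with probability at least $(1-\alpha)e^{-\mu}$. These events are independent on the limiting tree, because they are determined by disjoint branches and by earlier steps only.

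Lemma 3 therefore verifies the carrier completely. After that, the batch acts on $U\cup Y$ exactly as scheduled, and the induction continues. When $U$, $Y$ and all carriers are verified, D1CN verifies the pivots.

The carriers contain $(W-Q)/2$ expected nonzero variables in total. Up to errors that can be made arbitrarily small through the mesh and $\zeta$,

$$m=\frac W{1-\alpha}+m_0,\qquad k=\kappa+1+\frac{W-Q}2+\frac{\alpha W}{1-\alpha}.$$

It follows that

$$2k-(1+\alpha)m=2(\kappa+1)-Q-(1+\alpha)m_0 .$$

Substituting (13) and (14) gives (9). If $\sigma=0$ and $\alpha\le1/2$, then $k=O(\kappa u_{\rm end})$, which is polynomial in $1+T+L$ for fixed $\eta$. ∎

## Appendix B: Graphs with Cycles

We prove Theorem 3. We may take the graphs to be deterministic and assume $m\le2k$. Let $S$ be the support of the signal.

Run the algorithm in rounds. Round $0$ applies ZCN everywhere. Round $i\ge1$ verifies the nonzero variable $v_i$ of smallest index to which D1CN or ECN applies, and then applies ZCN everywhere. By monotonicity, this schedule verifies the same final set as any other.

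Let $F\subseteq S$ be the part of the support that is never verified, so that $\mathbf E|F|=o(n)$. We say that $v_i$ *owns* the checks that are hints for it in round $i$. Every check has at most one owner.

### A. The Bound $2-11/L$

Let $E$ be the set of variables that own at least two checks, and put $y=\mathbf E|E|$. Then

$$m\ge k+y-o(n).\tag{15}$$

Order $S$ by verification, placing $F$ last. Mark each element of $S$ independently with probability $1/2$, and call the marked set $\Gamma$. For a check $c$, let $J_c$ be the number of its nonzero neighbors after its second-to-last marked one. If it has fewer than two marked neighbors, let $J_c$ count all its nonzero neighbors. Then $\mathbf EJ_c\le3$, so

$$H(J_c)\le4\ln4-3\ln3<9/4 .$$

We claim that $\Gamma$, $E\setminus\Gamma$, $F$ and $(J_c)_c$ determine $S$, because they allow the run to be reproduced.

A check with two unverified marked neighbors has at least two unverified nonzero neighbors. For any other check, $J_c$ and the past rounds give the exact number. This suffices to detect every application of ZCN and D1CN. Every variable to which ECN applies lies in $E$, and so is known to be nonzero. Its two hints can therefore be recognized as well. This proves the claim.

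With $h_2$ denoting binary entropy, we have

$$H(S\mid\Gamma)\ge\frac{kL}2,\qquad H(E\setminus\Gamma)\le n\,h_2\!\left(\frac y{2n}\right)\le\frac{yL}2+k,\qquad H(F)=o(n).$$

Hence

$$(k-y)L/2\le k+9m/4+o(n)\le11k/2+o(n).$$

Together with (15), this gives $m/k\ge2-11/L-o(1)$.

### B. The Bound $1+(1-\alpha)/(24-22\alpha)$

Put $\rho=(1-\alpha)/\alpha$. Assign each verified zero to one check that verified it, and let $Z_c$ be the number assigned to $c$. Then $\sum_c\mathbf EZ_c=\rho k-o(n)$. We first show that

$$\mathbf E\binom{Z_c}2\le3\rho^2.\tag{16}$$

Let $A$ be a pair of zeros assigned to $c$ in round $i$. Consider the run with support $S\cup A$. Its rounds before $i$ are the same as those for $S$. Indeed, after each of these rounds, every check meeting $A$ still has an unverified neighbor in $S$. Such a check was not used in the original run, and it cannot be used in the new one.

In the new run, the set of unverified nonzero neighbors of $c$ therefore equals $A$ initially if $i=0$, and at some point equals $A\cup\{v_i\}$ otherwise. This set shrinks one element at a time. Thus $S\cup A$ determines $A$ up to three choices. The probability of $S$ is $\rho^2$ times that of $S\cup A$, which proves (16).

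Let $d$ be the number of nonzero variables verified by D1CN. Each of them owns a check with $Z_c=0$, and every other verified nonzero variable owns at least two checks. So $d\ge2|S\setminus F|-m$. The expected number of checks with $Z_c\ge1$ is therefore at most $2(m-k)+o(n)$.

By the Cauchy–Schwarz inequality and (16),

$$(\rho k)^2\le2(m-k)\bigl(\rho k+6\rho^2m\bigr)+o(n^2).$$

Using $m\le2k$, we obtain

$$\frac mk-1\ge\frac{\rho}{2+24\rho}-o(1)=\frac{1-\alpha}{24-22\alpha}-o(1).\qquad∎$$
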